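# The Price of Symmetry for Nondeterministic State Machines with Equality Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berg, Jonsson and Raffelt infer a state machine with data by first learning a finite machine over $N$ data values and then folding it into a symbolic machine with equality tests. Folding relies on the fact that a minimal, completely specified deterministic machine has every symmetry of its behavior. We determine the cost of restoring symmetry when the finite machine is nondeterministic. For every $N\ge5$ there is a language, invariant under all permutations of the data values, that is accepted with at most $24N^2$ states, although every symmetric machine for it has at least $N!$ states. Taking $N!$ renamed copies always restores symmetry, and we show that this factor is exactly optimal. For machines with $s$ states, where $204N\le s\le N!$ and $\log_2N$ message types are available, the worst-case size of a smallest symmetric machine is $2^{\Theta(\min(s,N\log N))}$. Over an infinite domain, folding can be impossible. We give a nondeterministic two-register automaton with order tests whose language does not depend on the order, yet is accepted by no nondeterministic register automaton with equality tests only. Folding also fails for deterministic machines whose behavior is specified only on legal inputs.

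## 1 Introduction

Regular inference [1] builds a finite-state model of a component from tests. The messages of a protocol component usually carry identifiers, and its behavior is unchanged when the identifiers are consistently renamed. A model should show this symmetry in its structure, by keeping identifiers in variables and comparing them only for equality.

Berg, Jonsson and Raffelt [2] obtain such models in two phases. The first phase infers a finite Mealy machine over a small set of data values. The second folds that machine into a symbolic one, in which states that differ by a renaming of values share a location. Their machines are deterministic and completely specified. Under these assumptions the minimal machine is unique, so every renaming that preserves the behavior also permutes the states.

It is natural to try to remove these assumptions. The size of the intermediate machine is named as a drawback in [2], and nondeterministic machines can be exponentially smaller than deterministic ones. Moreover, protocols are often specified only on legal input sequences. In both settings a minimal machine need not be symmetric. We therefore ask whether a small machine with symmetric behavior can be replaced by a small symmetric machine, or by a symbolic machine with few variables.

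In this paper, we show that neither replacement is possible in general, and we give matching bounds. Let $N$ be the number of data values.

- For $N\ge5$, some invariant language is accepted by a nondeterministic machine with at most $24N^2$ states, while every symmetric one needs $N!$ states (Theorem 1).
- For every group $G$ of permutations of the values, the supremum of the ratio between the sizes of smallest $G$-symmetric and smallest unrestricted nondeterministic machines is exactly $|G|$ (Proposition 1 and Theorem 2).
- For $204N\le s\le N!$, making an $s$-state machine symmetric takes $2^{\Theta(\min(s,N\log N))}$ states in the worst case. The examples use at most $\log_2N$ message types (Theorem 3 and Corollary 2).
- A two-state deterministic machine can behave symmetrically on all legal inputs, while every symbolic machine with equality tests that agrees with it there needs $N-1$ variables (Theorem 4).
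- Order tests let nondeterministic register automata accept more permutation-invariant languages than equality tests do. Two registers suffice for this (Theorem 5).

These results do not conflict with the theorems of [2]. They show that its second phase depends on both of its assumptions.

*Organization.* Sections 2 and 3 define finite and symbolic nondeterministic machines and give the elementary upper bounds. Section 4 develops the lower-bound method. Section 5 applies it to the transformation into symmetric machines, and Section 6 treats the transformation into symbolic machines. Section 7 concludes.

*Related Work.* Symbolic machines are a form of the register automata of Kaminski and Francez [3], which were extended with guessing in [4]. Our symmetric machines are finite instances of the $G$-automata of Bojańczyk, Klin and Lasota [5]. Canonical forms, which inherit all symmetries, exist for deterministic [5], weighted [6] and residual [7] automata with data. Moerman and Sammartino [7] show that residual automata with data are less expressive than nondeterministic ones. That result compares two symmetric models, whereas we compare symmetric machines with unrestricted ones.

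The closest earlier instance of useful asymmetry that we know is color-coding [8]. Ben-Basat, Gabizon and Zehavi [9] construct nondeterministic automata of size $2^{O(k)}N^{O(1)}$ for the words consisting of $k$ distinct letters. This language needs $2^k$ states in any case and has a symmetric automaton with $N^{O(k)}$ states, so the gap is at most quasi-polynomial. For linear programs, symmetric lower bounds go back to Yannakakis [10], and Kaibel, Pashkovich and Theis [11] obtain a superpolynomial gap by color-coding. We know of no earlier exponential gap for nondeterministic automata, and of no earlier separation of order-invariant register automata from those with equality tests. The corresponding separation for first-order logic is due to Gurevich (see [12, Ch. 5]).

Several of our ingredients are classical. The analysis of group languages through strongly connected components goes back to McNaughton [13]. Our checksums are syndromes in the manner of Hamming [14], and Lemma 4 is Bochert's argument (see [15, Sect. 3.3]). Counting reversed pairs modulo two is the idea of Cai, Fürer and Immerman [16], which was brought to computation with data in [17]. Detecting a faulty copy of a list by comparing successors follows Neven, Schwentick and Vianu [18].

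## 2 Nondeterministic Machines

Fix a finite set of *actions* (message types), each with an arity. For a domain $\mathcal D$ of data values, $\Sigma^{\mathcal D}$ is the set of symbols $\alpha(d_1,\dots,d_n)$, where $\alpha$ is an action of arity $n$ and $d_1,\dots,d_n\in\mathcal D$. Permutations of $\mathcal D$ act on symbols and words by renaming values. A language is *invariant* if every permutation maps it to itself.

Throughout, $\mathcal E$ is a domain of finite size $N\ge2$, and $\mathrm{Sym}(\mathcal E)$ is its group of permutations. If $L$ is a language over a larger domain, then $L_{\mathcal E}$ is its restriction to words over $\Sigma^{\mathcal E}$.

A *machine* over $\mathcal E$ is a nondeterministic finite automaton $\mathcal M=\langle\Sigma^{\mathcal E},Q,Q_0,F,\to\rangle$, with a set $Q_0$ of initial states and a set $F$ of accepting states. We write $q\xrightarrow{w}q'$ if some path from $q$ to $q'$ is labeled $w$. The *union* of machines is their disjoint union.

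**Definition 1 (Symmetric machine).** Let $G$ be a subgroup of $\mathrm{Sym}(\mathcal E)$. A machine is *$G$-symmetric* if there is an action of $G$ on $Q$ that preserves $Q_0$ and $F$, such that $q\xrightarrow{a}q'$ implies $gq\xrightarrow{ga}gq'$ for all $g\in G$. It is *symmetric* if this holds for $G=\mathrm{Sym}(\mathcal E)$. For an invariant regular language $L$, we let $\mathrm{sym}(L)$ be the least number of states of a symmetric machine accepting $L$. □

There are two direct ways to obtain a symmetric machine.

**Proposition 1.** *Let the invariant language $L$ be accepted by a machine with $s$ states. Then $L$ is accepted by a $G$-symmetric machine with $|G|\cdot s$ states, and by a symmetric deterministic machine with at most $2^s$ states.*

*Proof.* For the first claim, take one copy of the machine for each $h\in G$, with its labels renamed by $h$. Every copy accepts $L$. Let $g$ send the state $q$ of copy $h$ to the state $q$ of copy $gh$.

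For the second claim, take the minimal deterministic machine. Its states are the at most $2^s$ residuals $u^{-1}L$, and $g(u^{-1}L)=(gu)^{-1}L$ defines the required action. □

We work with acceptors for brevity. To obtain a Mealy machine, give all inputs a fixed dummy output and add an input *query*. Every state may answer this input with *no*, and accepting states may also answer *yes*. Any nondeterministic Mealy machine with the same traces yields an acceptor on the same states, whose accepting states are those that can answer *yes*. Our lower bounds therefore apply to Mealy machines as well.

## 3 Nondeterministic Symbolic Machines

**Definition 2 (Symbolic machine).** A *symbolic machine* consists of

- a finite set of *locations*, each with an arity that gives its number of variables,
- sets of initial and accepting locations, and
- a finite set of transitions $\langle l,\alpha(\bar p),\varphi,l'\rangle$. The *guard* $\varphi$ is a Boolean combination of equalities among the variables $\bar v$ of $l$, the parameters $\bar p$, and the variables $\bar v'$ of $l'$.

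The machine *has $m$ variables* if the largest arity of a location is $m$. It is *guess-free* if its initial locations have arity $0$ and every guard forces each variable in $\bar v'$ to equal a member of $\bar v$ or $\bar p$. An *ordered symbolic machine* is defined in the same way, except that guards may also use $<$. □

Acting on a domain $\mathcal D$, such a machine has the states $\langle l,\rho\rangle$, where $\rho$ assigns values in $\mathcal D$ to the variables of $l$. A state is initial or accepting if its location is. There is a step $\langle l,\rho\rangle\xrightarrow{\alpha(\bar d)}\langle l',\rho'\rangle$ if $\rho,\bar d,\rho'$ satisfy the guard of an $\alpha$-transition from $l$ to $l'$. Ordered machines act on $\mathbb Q$ or on its subsets.

Unless it is called ordered, a symbolic machine uses only equality. The machines of [2] correspond to the deterministic guess-free case.

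*Example.* Let $\alpha(a,b)$ stand for a message from $a$ to $b$. For a word $w$ and values $a\neq b$, let $n_{ab}(w)\in\mathbb F_2$ be the parity of the number of occurrences of $\alpha(a,b)$. Symbols $\alpha(a,a)$ are ignored. Call $w$ *balanced* if $n_{ab}(w)=n_{ba}(w)$ for all $a\ne b$. A balanced word is *even* or *odd* according to the number of unordered pairs $\{a,b\}$ with $n_{ab}(w)=1$. The language

$$T=\{w : w\text{ is unbalanced, or balanced and even}\}$$

is invariant. It is accepted by an ordered symbolic machine with two parts.

- The first part has two locations and no variables. It accepts if an even number of symbols $\alpha(a,b)$ satisfy $a<b$. This number is congruent to $\sum_{a<b}n_{ab}(w)$, so a balanced word is accepted exactly if it is even.
- The second part has two locations and two variables. It guesses $a\neq b$ and accepts if $n_{ab}(w)+n_{ba}(w)=1$. It accepts exactly the unbalanced words.

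The language of the first part depends on the order, but the language of the union does not.

Our lower bounds on the number of variables use the following standard property.

**Lemma 1.** *Let a symbolic machine accept $uv$ by a run that is in the state $\langle l,\rho\rangle$ after $u$. If a permutation $\pi$ of the domain fixes every value of $\rho$, then the machine accepts $\pi(u)v$. The same holds for ordered machines if $\pi$ is increasing.*

*Proof.* The permutation $\pi$ preserves guards and initial states. It therefore maps the run on $u$ to a run on $\pi(u)$ that ends in $\langle l,\rho\rangle$. Continue with the original run on $v$. □

On a fixed finite domain, a symbolic machine can always be obtained by storing almost all values.

**Proposition 2.** *Every invariant regular language over $\mathcal E$ is accepted by a deterministic guess-free symbolic machine with at most $N-1$ variables, acting on $\mathcal E$.*

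*Proof.* Identify $\mathcal E$ with $\{1,\dots,N\}$. Store the first $N-1$ distinct values in order of appearance. In the location, simulate a deterministic machine for the language, reading the $i$th stored value as $i$ and the one remaining value as $N$. The simulated word is the image of the input under a permutation, so the answer is correct. □

## 4 Components of Symmetric Machines

In our examples, membership of a word depends on a sum in a finite abelian group. The next lemma shows that some strongly connected component of the machine must compute a quotient of this sum. A symmetric machine then pays both for the size of the quotient and for the number of its renamings.

**Lemma 2.** *Let $G\le\mathrm{Sym}(\mathcal E)$ act by automorphisms on a finite abelian group $A$. Let $\eta:(\Sigma^{\mathcal E})^*\to A$ be a surjective monoid homomorphism with $\eta(gw)=g\eta(w)$ for all $g\in G$, and let $Z\subseteq A$. Suppose that a $G$-symmetric machine with state set $Q$ accepts every word with $\eta(w)=0$ and no word with $\eta(w)\in Z$. Then there is a subgroup $U$ of $A$, disjoint from $Z$, such that*

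$$|Q|\ \ge\ [G:H]\cdot[A:U],\qquad\text{where } H=\{g\in G: gU=U\}.$$

*Proof.* For a state $q$, let $U_q=\{\eta(y): q\xrightarrow{y}q\}$. This set contains $0$ and is closed under addition. Since $A$ is finite, it is a subgroup.

Suppose that $q\xrightarrow{y}q'\xrightarrow{y'}q$. For $u\in U_{q'}$, both $\eta(y)+\eta(y')$ and $\eta(y)+u+\eta(y')$ lie in $U_q$, so $u\in U_q$. Exchanging $q$ and $q'$ gives $U_q=U_{q'}$. Thus every strongly connected component $C$ has a well-defined group $U_C$.

By surjectivity, there is a word $x$ with $\eta(x)=0$ whose prefixes take all values in $A$. Let $n=|Q|$, and fix an accepting run on $x^n$. For some $0\le i<j\le n$, the run is in the same state $q$ after $x^i$ and after $x^j$. Let $C$ be the component of $q$, and let $U=U_C$.

If $q\xrightarrow{y}q$, then $x^iyx^{n-i}$ is accepted, and its image under $\eta$ is $\eta(y)$. Hence $U\cap Z=\emptyset$.

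While reading the $(i+1)$st copy of $x$, the run stays in $C$. Suppose that it is in the same state $q'$ after the prefixes $y_1$ and $y_2$ of this copy. One path from $q'$ to $q$ completes both prefixes to loops at $q$, so $\eta(y_1)-\eta(y_2)\in U$. The prefixes of $x$ meet all cosets of $U$, and therefore $|C|\ge[A:U]$.

Finally, for $g\in G$ the set $gC$ is a component of the same size as $C$, and its group is $gU$. There are $[G:H]$ different groups $gU$, and components with different groups are disjoint. □

To apply the lemma we must bound $H$. We use two facts about permutation groups. Let $e_a$, for $a\in\mathcal E$, be the unit vectors of $\mathbb F_p^{\mathcal E}$, on which permutations act by $ge_a=e_{ga}$.

**Lemma 3.** *Let $p$ be a prime. Let $U$ be a subspace of $\mathbb F_p^{\mathcal E}$ of codimension $d$ that contains no vector $e_a-e_b$ with $a\neq b$. Then at most $N^d$ permutations of $\mathcal E$ preserve $U$.*

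*Proof.* The images $\bar e_a$ of the unit vectors in $\mathbb F_p^{\mathcal E}/U$ are distinct and span this space. Choose a basis $\bar e_{a_1},\dots,\bar e_{a_d}$ among them. A permutation $h$ that preserves $U$ induces a linear map of the quotient, which is determined by $ha_1,\dots,ha_d$. This map sends each $\bar e_a$ to $\bar e_{ha}$, so it determines $h$. □

**Lemma 4 (Bochert).** *Let $R$ be a finite set. A subgroup of $\mathrm{Sym}(R)$ that contains no 3-cycle has index at least $\lceil |R|/2\rceil!$.*

*Proof.* Call a set a *base* if the identity is the only element of the subgroup that fixes it pointwise. Let $X$ be a smallest base, and suppose that $|X|>|R|/2$. Then $R\setminus X$ is not a base, so some $g\neq1$ in the subgroup moves only points of $X$. Let $a$ be one of them. The set $X\setminus\{a\}$ is not a base either, so some $h\neq1$ in the subgroup fixes it pointwise, and $h$ must move $a$. Now $a$ is the only point moved by both $g$ and $h$. Their commutator is then a 3-cycle, a contradiction.

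Hence $|X|\le|R|/2$. Elements of the subgroup are determined by their values on $X$, so there are at most $|R|!/(|R|-|X|)!$ of them. □

## 5 Transforming Machines to Symmetric Machines

In this section, we show that both constructions of Proposition 1 are essentially optimal.

**A factorial lower bound.** Let there be one action $\alpha$, of arity one. For a prime $p$, let $x(w)$ be the vector whose entry at $a$ is the number of occurrences of $\alpha(a)$ in $w$, modulo $p$. Define the invariant language

$$K_p=\{w : x(w)\neq e_a-e_b\text{ for all values }a\neq b\}.$$

**Theorem 1.** *Let $p\ge5$ be a prime. The language $(K_p)_{\mathcal E}$ is accepted by a machine with at most $12pN$ states. If $p\ge N$, then every symmetric machine accepting it has at least $N!$ states. In particular, for every $N\ge5$ some invariant language $L$ is accepted with at most $24N^2$ states and has $\mathrm{sym}(L)\ge N!$.*

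*Proof.* Let $Z=\{e_a-e_b:a\neq b\}$. Choose $t$ with $N\le p^t<pN$ and an injection $c:\mathcal E\to\mathbb F_p^t$. Let $S_1,\dots,S_{9N}$ be subsets of $\mathcal E$, to be fixed below. We take the union of deterministic machines for the following conditions on $x=x(w)$. Each machine keeps one running sum.

1. $\sum_a x_a\,c(a)=0$. This takes fewer than $pN$ states.
2. $\sum_a x_a\neq0$. This takes $p$ states.
3. $x_a\notin\{0,1,-1\}$. This takes $p$ states for each $a\in\mathcal E$.
4. $\sum_{a\in S_i}x_a\notin\{0,1,-1\}$. This takes $p$ states for each $i\le 9N$.

There are at most $12pN$ states in total, and no vector of $Z$ satisfies any of the conditions.

Let $x\notin Z$. If $x=0$, then condition 1 holds. If some entry is outside $\{0,1,-1\}$, then condition 3 holds. If $x$ is $\pm e_a$ or $\pm(e_a+e_b)$, then condition 2 holds. There remain fewer than $3^N$ vectors, each with entries in $\{0,1,-1\}$ and at least three nonzero entries.

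Fix such a vector and three of its nonzero positions, and choose $S\subseteq\mathcal E$ uniformly at random. Whatever is chosen outside these positions, the eight choices on them make $\sum_{a\in S}x_a$ take four consecutive residues. These are distinct, so one of them lies outside $\{0,1,-1\}$. Thus $S$ satisfies condition 4 with probability at least $1/8$. Since $(7/8)^9<1/3$, the union bound gives sets $S_1,\dots,S_{9N}$ that cover all remaining vectors.

For the lower bound, apply Lemma 2 with $G=\mathrm{Sym}(\mathcal E)$, $A=\mathbb F_p^{\mathcal E}$ and $\eta=x$. The subgroup $U$ is a subspace, say of codimension $d$. Lemma 3 gives $|H|\le N^d$, so

$$|Q|\ \ge\ \frac{N!}{N^d}\cdot p^d\ \ge\ N!.$$

The last claim follows by choosing a prime $p$ with $N\le p<2N$. □

The prime in Theorem 1 depends on $N$. The same lower bound also holds for the finite instances of a single behavior.

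**Corollary 1.** *There is an invariant language $L$ over an infinite domain, with two unary actions, such that for every $N$ the language $L_{\mathcal E}$ is accepted with $O(N^3)$ states and $\mathrm{sym}(L_{\mathcal E})\ge N!$.*

*Proof.* Let $p(j)$ be the least prime that is at least $\max(j,5)$. Consider words $\gamma(c_1)\cdots\gamma(c_j)\,y$, made of a header and a word $y$ of $\alpha$-symbols. Let $L$ consist of those in which the header repeats a value or $y\in K_{p(j)}$.

Over $\mathcal E$, the first alternative is recognized with $O(N)$ states, and it covers all headers longer than $N$. For the second, count the header length $j\le N$ and then run the machine of Theorem 1 for $p(j)$. This takes $O(N^3)$ states.

Given a symmetric machine for $L_{\mathcal E}$, take as new initial states those reached by headers that list $\mathcal E$ without repetition, and delete all $\gamma$-transitions. The result is a symmetric machine for $(K_{p(N)})_{\mathcal E}$, so it has at least $N!$ states. □

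**The exact factor.** Theorem 1 determines the worst ratio up to a factor $O(N^2)$. To remove this factor, we make the asymmetric part dominate the size of the small machine.

**Theorem 2.** *For every $G\le\mathrm{Sym}(\mathcal E)$ and every $\varepsilon>0$, there are a number $s$ and an invariant language over $\mathcal E$, with one unary action, that is accepted with $s$ states, while every $G$-symmetric machine accepting it has at least $(1-\varepsilon)\,|G|\,s$ states.*

*Proof.* Choose a prime $p>N\cdot N!$, and let $\Omega=\{\zeta\in\mathbb F_p:\zeta^{N!}=1\}$. This subgroup of $\mathbb F_p^{\times}$ has at most $N!$ elements, and hence at least $N$ cosets. Choose elements $c(a)\in\mathbb F_p^\times$, for $a\in\mathcal E$, from different cosets.

Let $M$ be a positive integer not divisible by $p$. Put $A=\mathbb F_p^{\mathcal E}\times\mathbb Z_M$ and $\eta(w)=(x(w),|w|\bmod M)$, where permutations act trivially on $\mathbb Z_M$. The map $\eta$ is surjective, since $\eta(\alpha(a))=(e_a,1)$ and $\eta(\alpha(a)^p)=(0,p)$. Define

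$$Z_0=\{e_a-\zeta e_b : a\neq b,\ \zeta\in\Omega\},\qquad Z=(Z_0\times\mathbb Z_M)\cup\{(0,t):t\neq0\},$$

and let $L=\{w:\eta(w)\notin Z\}$. This language is invariant.

One machine with $p^N$ states computes $x=x(w)$ and accepts if $x\notin Z_0\cup\{0\}$. Another with $pM$ states accepts if $\sum_a x_a\,c(a)=0$ and $M$ divides $|w|$. By the choice of $c$, this sum is nonzero on $Z_0$. The union therefore accepts $L$, with $s=p^N+pM$ states.

Now apply Lemma 2 to a $G$-symmetric machine for $L$. If $(x,t)\in U$, then $(0,pt)\in U$, which forces $t=0$. So $U=U_0\times\{0\}$ for a subspace $U_0$ disjoint from $Z_0$. Its codimension $d$ is at least $1$, and $[A:U]=Mp^d$.

If $d\ge2$, then Lemma 3 and $p\ge N^2$ give $p^d/|H|\ge(p/N)^d\ge p$.

If $d=1$, then each $h\in H$ acts on $\mathbb F_p^{\mathcal E}/U_0$ as a scalar $\zeta$, and $\zeta\in\Omega$ because $h^{N!}=1$. Thus $e_{ha}-\zeta e_a\in U_0$ for every $a$, which forces $ha=a$. So $H$ is trivial and $p^d/|H|=p$.

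In both cases $|Q|\ge|G|\,pM$. For large $M$ we have $pM\ge(1-\varepsilon)s$. □

**Small machines.** When $s$ is below $\log_2N!$, determinization is the better construction in Proposition 1. We show that it is optimal up to a constant factor in the exponent, down to machines of linear size.

Let there be $r$ unary actions $\alpha_1,\dots,\alpha_r$, and let $B=\mathbb F_2^r$. For a word $w$ and a value $a$, let $y_a(w)\in B$ list the parities of the numbers of occurrences of $\alpha_1(a),\dots,\alpha_r(a)$. For $\lambda\in B$, write $\lambda e_a$ for the vector with entry $\lambda$ at $a$ and $0$ elsewhere. Define the invariant language

$$J_r=\{w : y(w)\neq\lambda e_a+\lambda e_b\text{ for all }\lambda\in B\setminus\{0\}\text{ and all values }a\neq b\}.$$

For instance, $J_1$ says that the number of values occurring an odd number of times is not two.

**Theorem 3.** *Let $1\le r\le\log_2N$. The language $(J_r)_{\mathcal E}$ is accepted by a machine with at most $204Nr$ states. If $N\ge1300$, then every symmetric machine accepting it has at least $2^{Nr/6}$ states.*

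*Proof.* Let $Z\subseteq B^{\mathcal E}$ be the set of excluded vectors. Let $\mathbb K$ be the field with $2^{\lceil\log_2N\rceil}$ elements. Identify $B$ with an additive subgroup of $\mathbb K$, and choose an injection $c:\mathcal E\to\mathbb K$. We take the union of deterministic machines for the following conditions on $y=y(w)$.

1. $\sum_a y_a\,c(a)=0$ in $\mathbb K$. This takes fewer than $2N$ states.
2. The $i$th coordinate of $\sum_a y_a$ is $1$. This takes two states for each $i\le r$.
3. The vector $y$ passes a given *test*. A test consists of a partition of $\mathcal E$ into three possibly empty parts and a linear map $f_a:B\to\mathbb F_2$ for each $a$. The vector passes if the sum of $f_a(y_a)$ over each of the three parts is $1$. We use $25Nr$ tests, with eight states each.

There are at most $204Nr$ states in total. A vector $\lambda e_a+\lambda e_b\in Z$ fails condition 1 because $\lambda(c(a)+c(b))\neq0$. It fails condition 2 because its entries sum to $0$. It passes no test because it has only two nonzero entries.

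Let $y\notin Z$. If $y=0$, then condition 1 holds. If $y$ has one or two nonzero entries, then condition 2 holds for some $i$. Otherwise, fix three nonzero positions and choose a test uniformly at random. With probability $2/9$ the three positions fall into different parts, and then the three sums are independent uniform bits. So $y$ passes with probability at least $1/36$. There are $2^{Nr}$ vectors and $(35/36)^{25}<1/2$, so some choice of $25Nr$ tests covers all such $y$.

For the lower bound, apply Lemma 2 with $G=\mathrm{Sym}(\mathcal E)$, $A=B^{\mathcal E}$ and $\eta=y$. Take a maximal family of pairwise disjoint 3-cycles $h_j=(a_j\ b_j\ d_j)$ in $H$, for $j=1,\dots,t$.

Suppose first that $t\ge N/6$. Let $z=\sum_j(\lambda_je_{a_j}+\lambda_je_{b_j})$, with $\lambda_j\in B$. If $z\in U$, then for each $j$ the subgroup $U$ also contains

$$z+h_jz=\lambda_je_{a_j}+\lambda_je_{d_j},$$

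so $\lambda_j=0$. Hence $(\lambda_1,\dots,\lambda_t)\mapsto z+U$ is an injective homomorphism from $B^t$ to $A/U$. This gives $[A:U]\ge2^{rt}\ge2^{Nr/6}$.

Suppose next that $t<N/6$. The set $R$ of values outside the chosen cycles has more than $N/2$ elements. By maximality, $H\cap\mathrm{Sym}(R)$ contains no 3-cycle. Lemma 4 gives

$$[G:H]\ \ge\ [\mathrm{Sym}(R):H\cap\mathrm{Sym}(R)]\ \ge\ \lceil N/4\rceil!\ \ge\ \Big(\frac{N}{4e}\Big)^{N/4}\ \ge\ N^{N/6}\ \ge\ 2^{Nr/6},$$

where we used $N\ge1300>(4e)^3$. In both cases the bound follows from Lemma 2. □

**Corollary 2.** *Let $f(N,s)$ be the largest value of $\mathrm{sym}(L)$ over all finite sets of actions and all invariant languages $L$ over $\mathcal E$ that are accepted with at most $s$ states. Uniformly for $N\ge1300$ and $204N\le s\le N!$,*

$$f(N,s)=2^{\Theta(\min(s,\;N\log N))}.$$

*The lower bound needs at most $\log_2N$ actions, all unary.*

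*Proof.* Proposition 1 gives $f(N,s)\le\min(2^s,(N!)^2)$. For the lower bound, use Theorem 3 with $r=\min(\lfloor s/(204N)\rfloor,\lfloor\log_2N\rfloor)$. □

**Alternation.** The cost almost disappears if the symmetric machine may also branch universally. In an *alternating* machine, $\delta(q,a)$ is a positive Boolean formula over states, and a word is accepted if it is accepted from some initial state. Symmetry is defined as before, with the condition $\delta(gq,ga)=g\delta(q,a)$.

**Proposition 3.** *Suppose that all actions are unary. An invariant language over $\mathcal E$ that is accepted by a machine with $s$ states is accepted by a symmetric alternating machine with $s+N^2+3N$ states.*

*Proof.* Identify $\mathcal E$ with $\{0,\dots,N-1\}$. Let the *rank* of a value in a word be the number of distinct values after its last occurrence. Different values of a word have different ranks, so replacing values by ranks preserves membership. We simulate the given machine on the ranks, which are guessed and verified by the following states.

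- $\mathit{Yes}_a$ and $\mathit{No}_a$ accept the suffixes that do and do not contain $a$, respectively.
- $C_i$, for $0\le i<N$, accepts the suffixes with exactly $i$ distinct values. On a value $b$ it moves to $(\mathit{Yes}_b\wedge C_i)\vee(\mathit{No}_b\wedge C_{i-1})$, where $C_{-1}$ is false. Among these states only $C_0$ is accepting.
- $R_{a,i}$ accepts the suffixes in which $a$ occurs and has rank $i$. It is not accepting. On the value $a$ it moves to the formula $\psi_{a,i}=R_{a,i}\vee(\mathit{No}_a\wedge C_i)$, and on other values it stays.

For a state $q$ of the given machine, let $\delta(q,\alpha(a))$ be the disjunction of $q'\wedge\psi_{a,i}$ over all its transitions $q\xrightarrow{\alpha(i)}q'$. These states remain initial or accepting as before. Permutations act on the value subscripts of $\mathit{Yes}$, $\mathit{No}$ and $R$, and fix all other states. □

## 6 Transforming Machines to Symbolic Machines

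We return to the language $T$ of Section 3. Call a machine *adequate on $\mathcal E$* if it accepts all even balanced words over $\mathcal E$ and no odd balanced word over $\mathcal E$. This is an invariant partial specification, whose legal inputs are the balanced words. Every machine for $T_{\mathcal E}$ is adequate.

A *tournament* on $\mathcal E$ contains exactly one of the arcs $(a,b)$ and $(b,a)$ for all $a\ne b$. Let $\tau(N)$ be the largest number of automorphisms of a tournament on $N$ points. Dixon [19] proved that $\tau(N)\le3^{(N-1)/2}$.

**Theorem 4.** *Let $N\ge2$.*

1. *Some deterministic machine with two states is adequate on $\mathcal E$, and $T_{\mathcal E}$ is accepted by a machine with $N(N-1)+2$ states.*
2. *Every symmetric machine that is adequate on $\mathcal E$ has at least $2\,N!/\tau(N)\ge 2\,N!/3^{(N-1)/2}$ states. Moreover, $\mathrm{sym}(T_{\mathcal E})\le2\,N!/\tau(N)+N(N-1)$.*
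3. *Every symbolic machine that acts on a domain containing $\mathcal E$ and is adequate on $\mathcal E$ has at least $N-1$ variables, whatever its number of locations.*

*Proof.* (1) Given a tournament on $\mathcal E$, consider the two-state machine that accepts if the number of symbols $\alpha(a,b)$ for which $(a,b)$ is an arc is even. As in Section 3, it is adequate. To accept $T_{\mathcal E}$, add for each unordered pair $\{a,b\}$ a two-state machine that accepts if $n_{ab}(w)+n_{ba}(w)=1$.

(2) For the upper bound, take a tournament with $\tau(N)$ automorphisms. Form the union of the two-state machines for its $N!/\tau(N)$ renamings and for all unordered pairs. This machine is symmetric and accepts $T_{\mathcal E}$.

For the lower bound, let $A$ be the vector space over $\mathbb F_2$ with basis $e_{ab}$, for $a\ne b$, and let $\eta(w)=\sum_{a\ne b} n_{ab}(w)e_{ab}$. The vectors $e_{ab}+e_{ba}$, one for each unordered pair, form a basis of a subspace $W$. Let $\phi:W\to\mathbb F_2$ be the linear map with value $1$ on each of them, and let $Z=\phi^{-1}(1)$. Words with $\eta(w)=0$ are balanced and even, and words with $\eta(w)\in Z$ are balanced and odd. So Lemma 2 applies with $G=\mathrm{Sym}(\mathcal E)$ and yields $U$ and $H$.

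Since $U\cap Z=\emptyset$, the map $\phi$ vanishes on $U\cap W$. Hence the set $\Psi$ of linear maps $A\to\mathbb F_2$ that extend $\phi$ and vanish on $U$ is nonempty. Its members all have value $1$ on a fixed vector of $Z$, so $|\Psi|\le[A:U]/2$.

The group $H$ preserves $U$, $W$ and $\phi$, and therefore acts on $\Psi$. Each $\psi\in\Psi$ satisfies $\psi(e_{ab})+\psi(e_{ba})=1$, so the pairs $(a,b)$ with $\psi(e_{ab})=1$ form a tournament. The stabilizer of $\psi$ thus has at most $\tau(N)$ elements. It follows that $|H|\le\tau(N)\,[A:U]/2$, and Lemma 2 gives $|Q|\ge2\,N!/\tau(N)$.

(3) Order $\mathcal E$, and let $u$ list each symbol $\alpha(a,b)$ with $a<b$ in $\mathcal E$ exactly once. The word $uu$ is balanced and even, so it has an accepting run. If there are at most $N-2$ variables, then two values of $\mathcal E$ are not stored in the middle of this run. Let $\pi$ be their transposition. By Lemma 1, $\pi(u)u$ is accepted.

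Every unordered pair occurs twice in $\pi(u)u$, so this word is balanced. The pairs that occur once in each direction correspond to the inversions of $\pi$. A transposition has an odd number of inversions, so the word is odd. This contradicts adequacy. □

By Proposition 2, no invariant regular language over $\mathcal E$ needs more variables than $T_{\mathcal E}$ does. Part 3 also shows that no symbolic machine accepts $T$ over an infinite domain, although an ordered one does. That ordered machine guesses values and uses a binary action. The next theorem removes both features, so it applies to register automata in the sense of [3].

**Theorem 5.** *There is an invariant language $T'$ over $\mathbb Q$, with two unary actions, that is accepted by a guess-free ordered symbolic machine with two variables. No symbolic machine with equality tests only accepts $T'$, even if it may guess.*

*Proof.* A word is *well-shaped* if it has the form

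$$\alpha(a_1)\alpha(b_1)\cdots\alpha(a_k)\alpha(b_k)\ \beta(c_1)\beta(d_1)\cdots\beta(c_\ell)\beta(d_\ell)$$

with $k,\ell\ge1$. Put $P_i=\{a_i,b_i\}$ and $R_j=\{c_j,d_j\}$. A well-shaped word is *legal* if $k=\ell$, the $2k$ values of its $\alpha$-symbols are distinct, and $P_i=R_i$ for all $i$. In a legal word, the $i$th pair is *reversed* if $c_i=b_i$. Let $T'$ contain all words except the legal ones with an odd number of reversed pairs. This language is invariant.

We claim that a word is illegal exactly if it has one of the following faults.

1. It is not well-shaped.
2. Two $\alpha$-symbols carry the same value.
3. Some $y\in P_1$ is not in $R_1$.
4. Some $x$ lies in $P_i\cap R_j$, where exactly one of $i=k$ and $j=\ell$ holds.
5. Some $x$ lies in $P_i\cap R_j$, where $i<k$ and $j<\ell$, and some $y\in P_{i+1}$ is not in $R_{j+1}$.

A legal word has no fault, because $P_i\cap R_j\neq\emptyset$ implies $i=j$ in such a word. Conversely, consider a word without faults. Each $P_i$ has two elements, so $P_i\subseteq R_i$ implies $P_i=R_i$. The absence of faults 3 and 5 gives $P_i=R_i$ for all $i\le\min(k,\ell)$, by induction. The absence of fault 4 then gives $k=\ell$. This proves the claim.

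Each fault is found by choosing positions nondeterministically and storing at most two input values, such as $x$ and $y$ in fault 5. So the illegal words are accepted by a guess-free machine with two variables.

Add an ordered machine with one variable that reads the symbols two at a time, and accepts if the number of ascending pairs is even. In a legal word, a reversed pair and its copy together contribute one ascending pair. Any other pair and its copy contribute zero or two. Hence the union accepts $T'$.

Now suppose that a symbolic machine with $m$ variables accepts $T'$. Take a legal word $uv$ with $k>m$ pairs, none of them reversed, where $u$ consists of the $\alpha$-symbols. In an accepting run, some $P_i$ has neither of its values stored after $u$. Let $\pi$ exchange these two values. By Lemma 1 the word $\pi(u)v$ is accepted. It is legal and has exactly one reversed pair, a contradiction. □

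The difficulty persists when the behavior is known to come from a deterministic symbolic machine, as in [2].

**Corollary 3.** *For every $k$ there is a language over $\mathbb Q$ that is accepted by a deterministic guess-free symbolic machine, and whose restriction to $N$ values is accepted with $O(kN^2)$ states, but for which every symbolic machine needs at least $k$ variables.*

*Proof.* Take the words of $T'$ of length $4k$. A deterministic machine can store the whole input. The product of the ordered machine of Theorem 5 with a length counter has $O(kN^2)$ states on $N$ values. The last paragraph of that proof applies to every $m<k$. □

Finally, allowing order tests in the symbolic machine does not make folding possible in general.

**Proposition 4.** *The language $J_1$, whose finite instances are accepted with $O(N)$ states, is not accepted by any ordered symbolic machine over $\mathbb Q$.*

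*Proof.* The size bound is part of Theorem 3. Suppose that an ordered machine with $m$ variables accepts $J_1$, and let $u=\alpha_1(1)\cdots\alpha_1(m+1)$. In the middle of an accepting run on $uu$, some $i\le m+1$ is not stored. Choose an increasing bijection $\pi$ of $\mathbb Q$ that moves $i$ and fixes both the stored values and the other values of $u$. By Lemma 1, $\pi(u)u$ is accepted. But exactly two values occur in it an odd number of times. □

## 7 Conclusions and Future Work

The second phase of [2] gets symmetry at no cost from the uniqueness of minimal deterministic machines. For nondeterministic machines, we have shown that copying the machine once per permutation is optimal in the worst case. For machines of size between $204N$ and $N\log N$, determinization is optimal up to a constant factor in the exponent. Over an infinite domain, small finite instances do not guarantee that any symbolic machine exists. Theorem 4 shows the same obstacles for deterministic machines with a partial specification.

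Two questions remain open. Our small machines accept some words by several runs, and we do not know the price of symmetry for unambiguous machines. We also do not know whether the two variables in Theorem 5 can be reduced to one.
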